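# A short convergence proof for the weighting subgradient algorithm in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Bento, Cruz Neto, Santos and Souza on their weighting subgradient algorithm for convex multiobjective problems in $\mathbb R^n$. The theorem states that an infinite sequence of iterates converges to a Pareto optimal point if some feasible point is at least as good as every iterate and the weights are bounded away from zero. Our proof starts from an arbitrary cluster point and adds two copies of the standard one-step estimate. It needs no convergence lemma for perturbed sequences and no subsequence with prescribed objective values. It also shows that the first of the two assumptions already forces the iterates to converge, whatever the weights.

**Keywords** Pareto optimality · Multiobjective optimization · Projected subgradient method · Fejér monotonicity

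## 1 Introduction

In a multiobjective problem several functions are minimized over a common feasible set, and one looks for points at which none of them can be improved without worsening another. For nonsmooth convex objectives it is natural to adapt the projected subgradient method; see Alber et al. [2] for a single objective and Bello Cruz [3] for a vector version without scalarization. Bento et al. [5] introduced the weighting subgradient algorithm (WSA), which moves along a convex combination of subgradients whose weights may change at every iteration. Their main result [5, Theorem 2] is convergence to a Pareto optimal point under two assumptions: the set $T$ of feasible points that are at least as good as all iterates is nonempty, and the weights are bounded away from zero.

The only earlier proof that we know is the one in [5]. It follows the quasi-Fejér scheme, which is also used in [2, 3] and, more recently, by Bello-Cruz et al. [4]. One shows that the distance from the iterates to each point of $T$ converges, and then one must produce a cluster point that belongs to $T$. In [5] this is done by summing a one-step estimate, extracting a subsequence along which a weighted gap vanishes, separating the components by means of the bound on the weights, and extracting a further, convergent subsequence. The preparatory estimates of [5] can be shortened by routine means, but the scheme still requires a cluster point in $T$.

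In the present note we remove that requirement. Let $z\in T$ and let $x^*$ be *any* cluster point. The vector $F$ of objectives satisfies

$$F(x^*)+F(z)\preceq 2F(x^k)$$

whenever the iterate $x^k$ is close to $x^*$. At such iterations, the sum of the squared distances to $x^*$ and to $z$ cannot increase, apart from a summable error, and this captures the sequence at $x^*$. The argument does not use the bound on the weights, the divergence of the stepsize series, or a bound on the subgradients. Once the limit is known to exist, these three facts give its optimality in a few lines.

The closest precedent for this argument that we know is due to Aharoni and Censor [1], in convex feasibility; see also Censor et al. [6, Theorem 5.1]. For projection methods with arbitrary weights, they keep the iterates near a cluster point by charging any escape to a decrease in the distance to a fixed solution. Here that comparison reduces to the addition of two inequalities. Other localized forms of Fejér monotonicity are studied by Kohlenbach and Pinto [7].

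Section 2 fixes the notation and Sect. 3 recalls the algorithm. The whole proof is in Sect. 4. Section 5 discusses weights that are not bounded away from zero, and Sect. 6 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we set $\mathbb N=\{0,1,\dots\}$ and $I=\{1,\dots,m\}$. For $a,b\in\mathbb R^m$, the relations $a\preceq b$ and $a\prec b$ mean, respectively, that $a_i\le b_i$ and that $a_i<b_i$ for every $i\in I$.

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F_1,\dots,F_m$ be real-valued convex functions on an open convex set containing $C$. With $F=(F_1,\dots,F_m)$, the problem is

$$\min_{x\in C}F(x). \tag{1}$$

**Definition 1** A point $\bar x\in C$ is *Pareto optimal* for (1) if no $y\in C$ satisfies both $F(y)\preceq F(\bar x)$ and $F(y)\ne F(\bar x)$. It is *weakly Pareto optimal* if no $y\in C$ satisfies $F(y)\prec F(\bar x)$.

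We quote only the following textbook facts, all of which are also used in [5]. Here $\partial F_i$ is the convex subdifferential and $P_C(x)$ is the point of $C$ nearest to $x$.

**Proposition 1** (See [9, Theorems 10.1, 23.4 and 24.7] for (i) and [8] for (ii))

(i) *Each $F_i$ is continuous on $C$. The sets $\partial F_i(x)$ are nonempty for $x\in C$, and they are uniformly bounded when $x$ ranges over a bounded subset of $C$.*

(ii) *$\|P_C(x)-y\|\le\|x-y\|$ for all $x\in\mathbb R^n$ and $y\in C$.*

## 3 The algorithm

The method of [5] uses weight vectors $\lambda^k\in[0,1]^m$ with $\sum_{i}\lambda_i^k=1$, and parameters $\gamma_k\in(0,1)$ and $\alpha_k\ge0$ such that

$$\sum_{k=0}^\infty\gamma_k\alpha_k=+\infty,\qquad \sum_{k=0}^\infty\alpha_k^2<+\infty. \tag{2}$$

**Algorithm WSA**

*Step 0.* Start from any $x^0\in C$, with $k=0$.

*Step 1.* Select $s_i^k\in\partial F_i(x^k)$ for each $i\in I$, and stop if one of these vectors is zero. Otherwise put

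$$\eta_k=\max\{1,\|s_1^k\|,\dots,\|s_m^k\|\},\qquad u^k=\frac{\alpha_k}{\eta_k}\sum_{i=1}^m\lambda_i^ks_i^k,$$

and let $v^k$ minimize $\langle u^k,v\rangle+\frac12\|v\|^2$ over $v\in C-x^k$. Stop if $v^k=0$.

*Step 2.* Put $x^{k+1}=x^k+\gamma_kv^k$, increase $k$ by one and return to Step 1.

As in [5], the convergence analysis concerns runs that never stop. Thus $\{x^k\}$ is an infinite sequence in everything below.

## 4 Convergence analysis

For $y\in C$ and $k\in\mathbb N$, define

$$V_k(y)=\|x^k-y\|^2+\sum_{j\ge k}\alpha_j^2,\qquad t_k=\frac{\gamma_k\alpha_k}{\eta_k}.$$

We first derive the usual one-step estimate for projected subgradient methods; compare [2] and [5, Lemma 6]. Both its proof and the device of absorbing the errors into the tail of a series are standard.

**Lemma 1** *For all $k\in\mathbb N$ we have $x^k\in C$ and*

$$V_{k+1}(y)\le V_k(y)-2t_k\langle\lambda^k,F(x^k)-F(y)\rangle,\qquad y\in C. \tag{3}$$

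*Proof* Since $v^k$ minimizes $\|v+u^k\|^2$ over $C-x^k$, we have $x^k+v^k=P_C(x^k-u^k)$. Hence

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kP_C(x^k-u^k),$$

and all iterates lie in $C$ by induction. The convexity of $\|\cdot\|^2$, Proposition 1(ii) and the bound $\|u^k\|\le\alpha_k$ give

$$
\begin{aligned}
\|x^{k+1}-y\|^2&\le(1-\gamma_k)\|x^k-y\|^2+\gamma_k\|x^k-u^k-y\|^2\\
&\le\|x^k-y\|^2-2\gamma_k\langle u^k,x^k-y\rangle+\alpha_k^2.
\end{aligned}
$$

Now use $\langle s_i^k,x^k-y\rangle\ge F_i(x^k)-F_i(y)$ and add $\sum_{j>k}\alpha_j^2$ to both sides. □

The two assumptions of [5] are the following.

**R1.** $T:=\{z\in C: F(z)\preceq F(x^k)\text{ for all }k\in\mathbb N\}\neq\emptyset$.

**R2.** Some $\underline\lambda\in\mathbb R^m$ satisfies $0\prec\underline\lambda\preceq\lambda^k$ for all $k\in\mathbb N$.

**Theorem 1** *Under R1, the sequence $\{x^k\}$ converges to a point of $C$.*

*Proof* Fix $z\in T$. By (3), $\{V_k(z)\}$ is nonincreasing; let $\ell\ge0$ be its limit. In particular, $\{x^k\}$ is bounded. Let $x^*\in C$ be any cluster point. There is $\varepsilon>0$ such that

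$$\|x^k-x^*\|^2<\varepsilon\quad\Longrightarrow\quad F(x^*)+F(z)\preceq2F(x^k). \tag{4}$$

Indeed, if $F_i(x^*)\le F_i(z)$, then the $i$th inequality holds for every $k$, because $z\in T$. Otherwise $F_i(x^*)+F_i(z)<2F_i(x^*)$, and it holds for $x^k$ near $x^*$ by continuity.

Put

$$E_k=V_k(x^*)+V_k(z)-\ell\ \ge\ \|x^k-x^*\|^2.$$

Adding (3) for $y=x^*$ and for $y=z$, and using (4), we obtain

$$E_k<\varepsilon\quad\Longrightarrow\quad E_{k+1}\le E_k. \tag{5}$$

Along a subsequence of iterates converging to $x^*$, we have $E_k\to0$. So $E_k$ falls below $\varepsilon$ at some index, and by (5) it is nonincreasing from there on. Therefore the whole sequence $\{E_k\}$ tends to zero, and $x^k\to x^*$. □

We now obtain the main theorem of [5].

**Theorem 2** *Under R1 and R2, the sequence $\{x^k\}$ converges to a Pareto optimal point of (1).*

*Proof* Let $x^*$ be the limit given by Theorem 1. By Proposition 1(i), $\{\eta_k\}$ is bounded, so $\sum_kt_k=+\infty$ by (2). Suppose that $y\in C$ satisfies $F(y)\preceq F(x^*)$ and $F(y)\ne F(x^*)$. By R2,

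$$\langle\lambda^k,F(x^*)-F(y)\rangle\ge\delta>0,\qquad k\in\mathbb N, \tag{6}$$

where $\delta=\langle\underline\lambda,F(x^*)-F(y)\rangle$. Since $F(x^k)\to F(x^*)$ and $\|\lambda^k\|\le1$, it follows from (3) and (6) that $V_{k+1}(y)\le V_k(y)-\delta t_k$ for all large $k$. Thus $V_k(y)\to-\infty$, although $V_k(y)\ge0$. □

## 5 Weights that are not bounded away from zero

Nothing in this section is needed for Theorem 2. Because Theorem 1 does not involve R2, we can also describe the limit for more general weights. The condition in item (ii) below is the analogue of the divergence condition on the weights in [1, 6]. By (2), it is implied by R2.

**Corollary 1** *Assume R1, and let $x^*$ be the limit of $\{x^k\}$.*

(i) *The point $x^*$ is weakly Pareto optimal.*

(ii) *If $\sum_k\gamma_k\alpha_k\lambda_i^k=+\infty$ for every $i\in I$, then $x^*$ is Pareto optimal.*

*Proof* (i) If $y\in C$ and $F(y)\prec F(x^*)$, then (6) holds with $\delta=\min_i\,(F_i(x^*)-F_i(y))$. This leads to the same contradiction as in Theorem 2.

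(ii) Let $y\in T$ and $i\in I$. All components of $F(x^k)-F(y)$ are nonnegative, so (3) gives

$$2\sum_{k=0}^\infty t_k\lambda_i^k\,\bigl(F_i(x^k)-F_i(y)\bigr)\le V_0(y).$$

Since $\{\eta_k\}$ is bounded, $\sum_kt_k\lambda_i^k=+\infty$. Hence the limit $F_i(x^*)-F_i(y)$ of the nonnegative numbers $F_i(x^k)-F_i(y)$ is zero. Thus $F$ is constantly equal to $F(x^*)$ on the nonempty set $T$, and so $x^*\in T$. Any $y\in C$ with $F(y)\preceq F(x^*)$ then belongs to $T$, and therefore satisfies $F(y)=F(x^*)$. □

Under R1 alone, the limit need not be Pareto optimal and need not belong to $T$.

**Example 1** Let $C=[0,1]^2$ and $F(x)=(x_1^2/2,\ x_2-x_1)$. Take $x^0=(1,1)$, $\lambda^k=(1,0)$, $\gamma_k=1/2$ and $\alpha_k=1/(k+1)$. If $x^k=(a_k,1)$ with $0<a_k\le1$, then

$$s_1^k=(a_k,0),\qquad s_2^k=(-1,1),\qquad\eta_k=\sqrt2,\qquad v^k=\Bigl(-\frac{\alpha_ka_k}{\sqrt2},\,0\Bigr).$$

By induction the algorithm never stops, and $x^k=(a_k,1)$ with

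$$a_{k+1}=\Bigl(1-\frac{1}{2\sqrt2\,(k+1)}\Bigr)a_k.$$

Hence $a_k\to0$ and $x^k\to x^*=(0,1)$. Both components of $F(x^k)=(a_k^2/2,\ 1-a_k)$ have infimum zero, so $T=\{(0,0)\}$ and R1 holds. However, $x^*\notin T$, and $x^*$ is not Pareto optimal, since $F(x^*)=(0,1)$ and $F(0,0)=(0,0)$.

In particular, Theorem 1 cannot be proved by finding a cluster point in $T$.

## 6 Conclusion

We have proved the convergence theorem of [5], under its original assumptions R1 and R2, from the single estimate (3). Applied at a point of $T$ and at an arbitrary cluster point, the estimate gives convergence. Applied at a point that would dominate the limit, it gives optimality. This order of argument also separates the roles of the two assumptions: R1 yields convergence to a weakly Pareto optimal point, and R2 serves only to make that point Pareto optimal.
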